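# Deniability, Approximate Privacy, and Pure Privacy Too: An Equivalence up to a Logarithmic Factor in Sample Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Differential privacy protects every individual, in every database, against every attack. A far more modest goal is to keep one attacker in doubt. Shown $2n$ random individuals and the output of an algorithm run on a random half of them, the attacker should be unable to name a member of that half with near certainty.

We prove that for statistical tasks the two goals have the same sample cost up to a logarithmic factor. Suppose an algorithm solves a task from $n$ independent rows over a countable universe $X$, forces this attacker to err with constant probability, and itself fails with a sufficiently small constant probability. Then, for every $\epsilon\le1$, an $(\epsilon,\delta)$-differentially private algorithm solves the task with probability $2/3$ from
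$$O\big(n\log\min\{|X|,1/\delta\}\,/\,\epsilon\big)$$
rows. For finite $X$ this includes pure privacy, $\delta=0$. The bound is optimal up to a constant when $\delta\le\epsilon^2$ and $|X|$ and $1/\delta$ exceed a constant.

With the same overhead, any $(1,\delta_0)$-private algorithm with $\delta_0\ll1/n$, run on a random subsample of an arbitrary database, can be simulated with any smaller $\delta$. The general reductions known to us were at least quadratic in $n$. As one application, we obtain a purely private, non-negative, integral contingency table on $k$ binary attributes and $N$ individuals. With probability $0.9$, every cell of every marginal is correct up to a factor $1\pm\zeta$ and an additive $\mathrm{poly}(k,\log N,1/\zeta)/\epsilon$. Our reductions are not computationally efficient.

**Categories and Subject Descriptors:** G.3 [Probability and Statistics]

**General Terms:** Algorithms, Theory

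**Keywords:** Differential privacy, membership inference, sample complexity, contingency tables

## 1. INTRODUCTION

Barak, Chaudhuri, Dwork, Kale, McSherry and Talwar [2] showed that the marginals of a contingency table can be released accurately and consistently under pure differential privacy. They also explained why this guarantee is preferable to older ones, which consider a particular attacker or a particular prior.

A curator who accepts their argument will want to know its price. Are there analyses that can be protected against a reasonable attacker from a small sample, but need vastly more data under differential privacy? We answer this question for all statistical tasks at once.

### 1.1 Three Standards of Protection

A database is a list of rows from a universe $X$. For a table on $k$ binary attributes, $X=\{0,1\}^k$. Two databases of equal size are *neighbors* if they differ in one row.

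**DEFINITION 1** [9, 11]. *An algorithm $M$ is $(\epsilon,\delta)$-private if, for all neighbors $D,D'$ and all sets $E$ of outputs,*
$$\Pr[M(D')\in E]\le e^\epsilon\Pr[M(D)\in E]+\delta .$$
*Privacy is* pure *when $\delta=0$ and* approximate *otherwise.*

Our third standard asks only for deniability against membership inference, or tracing [8, 13, 22].

**DEFINITION 2.** *Let $A$ be an algorithm on $n$ rows and $P$ a distribution on $X$. Draw a* pool *of $2n$ independent rows from $P$, and run $A$ on a uniformly random half. An attacker who knows $A$, $P$, the pool and the output names one position in the pool. The* doubt *of $A$ under $P$ is the minimum, over attackers, of the probability that the named position was not used.*

Random guessing shows that doubt is at most $1/2$. Doubt $1/100$ is a very weak promise. It concerns one question about randomly drawn data, and it lets the attacker be right 99 times in 100. An algorithm can meet it while publishing its entire input nine times out of ten.

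### 1.2 A Formal Statement of the Results

A *statistical task* consists of a family $\mathcal P$ of distributions on $X$ and a set of acceptable outputs for each $P\in\mathcal P$. An algorithm solves it *with failure $\alpha$* if, for each $P\in\mathcal P$, its output on independent rows from $P$ is acceptable with probability at least $1-\alpha$. Estimation, testing and learning all take this form.

Throughout, universes and output sets are countable, $|X|\ge2$, $0<\epsilon\le1$ and $0\le\delta\le1/2$. We write
$$K=\min\{|X|,1/\delta\}$$
and assume that $K$ is finite.

#### 1.2.1 From Doubt to Privacy

**THEOREM 1** (Rough Version). *Fix $\sigma>0$. Suppose an algorithm on $n$ rows solves a task with failure $\sigma/40$ and has doubt at least $\sigma$ under every $P\in\mathcal P$. Then an $(\epsilon,\delta)$-private algorithm solves the task with failure $1/3$ from $O_\sigma(n\log K/\epsilon)$ rows.*

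The full version is Theorem 5. Its hypothesis concerns only data drawn from $\mathcal P$, but the resulting algorithm is private on all databases. Theorem 6 gives a matching lower bound.

Tracing attacks are the main source of lower bounds for approximate privacy [8, 13]. Theorem 1 is a converse. If a task needs $N$ rows under $(\epsilon,\delta)$-privacy, then *every* sufficiently reliable algorithm using $n\ll\epsilon N/\log(1/\delta)$ rows can be traced. Under some $P\in\mathcal P$, an attacker names a true member with probability $0.99$. This loss does not depend on the dimension of the data. The attacker may depend on the algorithm and is computationally unbounded.

#### 1.2.2 From Approximate to Pure Privacy

If the given algorithm is already approximately private, no distributional assumption is needed, and its whole output distribution is preserved.

**THEOREM 2** (Rough Version). *Let $A$ be $(1,\delta_0)$-private on $n$ rows, and let $0<\eta<1$. There is an $(\epsilon,\delta)$-private algorithm on $N=O(n\log(K/\eta)/\epsilon)$ rows whose output, on every database, is within total variation distance $4n\delta_0+2\eta$ of the output of $A$ on $n$ randomly chosen rows of that database.*

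The full version is Theorem 4. For tables, it says that removing $\delta$ costs a factor proportional to the number of attributes, however large the output may be. Theorem 7 shows that this factor can be necessary even when $\delta_0$ is exponentially small in $n$.

**Comparison with Earlier Reductions.** Bun et al. [7] reduce $\delta$ for general statistical tasks by passing through replicability. Their sample cost is quadratic in $n$, and they show that a conversion to replicability must in general lose this much. Blanc, Pires and Pitassi [5] show that privacy measures satisfying certain axioms are equivalent to differential privacy up to polynomial factors in sample size. Our overhead is linear in $n$.

Purification by post-processing [24] requires $\log(1/\delta_0)$ to grow with the dimension of the output. For the particular problem of additive-error query release, Fitzsimons [16] and Zou [25] recently gave pure algorithms, and we do not improve their bounds for that problem.

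Sampling is known to turn certain worst-case anonymity conditions into differential privacy [17, 23]. The closest precedent for our algorithm is the test of Bindschaedler, Shokri and Gunter [4]. They generate a synthetic record from one random row, and release it if sufficiently many other rows could have produced it. Our test applies to an arbitrary computation on $n$ rows. Ghazi et al. [19] obtain privacy from stability under all small deletions, in a user-level setting. We derive a stability property of this kind from the failure of one average-case attack.

#### 1.2.3 Contingency Tables

The error in [2] is proportional to the number of Fourier coefficients released, which is $2^k$ if marginals of every order are wanted. Ghazi et al. [18] showed that, if a small relative error is allowed, approximate privacy needs only a polylogarithmic additive term. The additive term of their pure variant grows as the square root of the database size. Corollary 1 obtains the polylogarithmic term under pure privacy, together with the consistency and integrality required in [2].

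### 1.3 Key Steps in the Construction

**Let the Curator Play the Attacker.** The curator runs $A$ on a secret random sample and obtains $y$. For each list $T$ of individuals, it then asks how likely it is, given only the database and $y$, that nobody on the list was sampled. Posterior tests of this kind recall the privacy breaches of [14].

**Suppress at Random.** The curator releases $y$ with probability equal to the smallest of these posteriors, after multiplying each by an allowance that grows with $|T|$. This rule is private for *every* $A$, because adding a changed row to the list removes its influence. The minimum is a Lipschitz envelope, as in [6]. For approximate privacy we impose a random limit on $|T|$, and use an interleaving argument like that of [15].

**Control Lists through Individuals.** If no individual has posterior probability above $\beta$ of being sampled, then every list $T$ contains at most $\beta|T|$ sampled people in expectation. This holds for all lists simultaneously, so no union bound over lists is needed.

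**Add Individuals at Random.** Pure privacy must also handle long lists, which may be certain to meet the sample. Barak et al. obtain non-negativity by adding, in effect, people in random cells [2, Section 4.3]. We use that device, which we call *salting*, to give any $s$ sampled rows an alternative explanation: they may have been invented. This explanation costs $e^{-O(s\log|X|)}$, and Jensen's inequality replaces $s$ by its expectation. Random smoothing of the input is also used in [25].

## 2. NOTATION AND PRELIMINARIES

An algorithm $A$ on $n$ rows sees only their contingency table, that is, their multiset. An algorithm that reads a list can be given its rows in random order, which preserves both privacy and accuracy on independent rows. We write $A(y\mid x)$ for the probability of output $y$ on table $x$.

Fix $N\ge2n$ and $0<\eta<1$, and set
$$\lambda=\epsilon/4,\qquad \Lambda=\ln(3K/\eta),\qquad \beta=\frac{\lambda}{3\Lambda}=\frac{\epsilon}{12\Lambda}.\tag{1}$$
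Note that $\Lambda>1$.

### 2.1 Two Sampling Experiments

Let $D\in X^N$, and write $D_S$ for the table of the rows indexed by $S\subseteq[N]$.

The *plain experiment* draws a uniform $n$-element set $S\subseteq[N]$ and outputs $Y=A(D_S)$. Its output distribution is denoted by $a_D$. Unless stated otherwise, probabilities refer to this experiment with $D$ fixed.

The *salted experiment* is defined for finite $X$. It draws $J\in\{0,\dots,n\}$ with $\Pr[J=j]=(1-\eta)\eta^j$ for $j<n$ and $\Pr[J=n]=\eta^n$. It then draws a uniform set $S$ of $n-J$ indices, and runs $A$ on $D_S$ together with $J$ independent uniform elements of $X$. Its output distribution is within total variation distance $\eta$ of $a_D$.

### 2.2 Safe Events

An event in the plain experiment may depend on $S$, on $Y$ and on additional randomness. Events appear only in the analysis, and the algorithm does not need to know them.

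**DEFINITION 3.** *An event $G$ is* safe *at $D$ if*
$$\Pr[i\in S\mid G,\,Y=y]\le\beta$$
*for every $i\in[N]$ and every $y$ with $\Pr[G,\,Y=y]>0$.*

It is often easier to bound a joint probability than a conditional one. The following lemma passes from the first to the second.

**LEMMA 1.** *Let $0<\xi\le1/2$, and suppose that an event $H$ satisfies*
$$\Pr[i\in S,\,H,\,Y=y]\le\xi\beta\,a_D(y)\qquad\text{for all }i,y.$$
*Then there is a safe event $G$ with $\Pr[G]\ge\Pr[H]-\min\{\xi,\,1-\Pr[H]\}$.*

PROOF. Put $h(y)=\Pr[H\mid Y=y]$ and $G=H\cap\{h(Y)\ge\xi\}$. Dividing the hypothesis by $h(y)a_D(y)$ shows that $G$ is safe. The probability lost is $\mathbb E[h(Y)\mathbf 1\{h(Y)<\xi\}]$, which is at most $\xi$. It is also at most $\mathbb E[1-h(Y)]=1-\Pr[H]$, since $h<1/2$ implies $h\le1-h$. □

## 3. ALGORITHMS AND THEOREMS

The construction has two modes. Each specifies an experiment and a limit $t$ on the length of a list.

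- **Salted mode**, used when $|X|\le1/\delta$, and in particular when $\delta=0$. It uses the salted experiment and $t=N$.
- **Plain mode**, used when $1/\delta<|X|$. It uses the plain experiment and draws $t\in\{0,\dots,m\}$ with probabilities $c_t\propto e^{\lambda t}$, where $m=\lceil\Lambda/\lambda\rceil$.

In the experiment of the chosen mode, define
$$F_D(T,y)=\Pr[S\cap T=\emptyset,\ Y=y]\qquad(T\subseteq[N]),$$
and put
$$b^t_D(y)=\min_{|T|\le t}e^{\lambda|T|}F_D(T,y),\qquad v_D(y)=\mathbb E_t\big[b_D^t(y)\big].\tag{2}$$
Taking $T=\emptyset$ shows that $v_D(y)\le F_D(\emptyset,y)$, so these weights sum to at most one.

Add a failure symbol $\bot$ of weight $v_D(\bot)=\eta$, and let $W_D\in[\eta,1+\eta]$ be the total weight. Our mechanism has output distribution
$$M_D=v_D/W_D .$$
We first prove that it is private. We then show that the minimum in (2) retains almost all the mass of any safe event.

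### 3.1 Privacy

**LEMMA 2.** *For every $A$, the mechanism $M$ is $(\epsilon,\delta)$-private. In salted mode it is $(\epsilon,0)$-private.*

PROOF. Let $D,D'$ differ in row $i$. The distribution of $S$ does not depend on the data. When $i\notin S$, the input to $A$ is the same under both databases. Hence, for every $T$,
$$F_{D'}(T\cup\{i\},y)=F_D(T\cup\{i\},y)\le F_D(T,y).$$
Applying this to a minimizing $T$ gives
$$b^{t+1}_{D'}(y)\le e^\lambda b^t_D(y).\tag{3}$$

In salted mode $b^{N+1}=b^N$, so $v_{D'}\le e^\lambda v_D$. In plain mode $c_{t+1}=e^\lambda c_t$, and (3) yields
$$v_{D'}(y)=c_0a_{D'}(y)+\sum_{t=0}^{m-1}c_{t+1}b_{D'}^{t+1}(y)\le c_0a_{D'}(y)+e^{2\lambda}v_D(y).$$
Here $c_0\le e^{-\lambda m}\le e^{-\Lambda}=\eta\delta/3$.

Let $c=0$ in salted mode and $c=\eta\delta/3$ in plain mode. For every set $E$ of outputs, possibly containing $\bot$, we have shown that
$$v_{D'}(E)\le e^{2\lambda}v_D(E)+c.$$
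Exchanging the databases and taking $E$ to be the whole range gives $W_D/W_{D'}\le e^{2\lambda}+c/\eta$. Therefore
$$M_{D'}(E)\le e^{2\lambda}M_D(E)\frac{W_D}{W_{D'}}+\frac c\eta\le e^{4\lambda}M_D(E)+(e^{2\lambda}+1)\frac c\eta .$$
The lemma follows from $4\lambda=\epsilon$ and $e^{2\lambda}+1<3$. □

### 3.2 Short Lists

**LEMMA 3.** *In plain mode, if $G$ is safe at $D$, then $v_D(y)\ge\Pr[G,\,Y=y]$ for every output $y$ of $A$.*

PROOF. Since $\Lambda/\lambda\ge4$, we have $m\le5\Lambda/(4\lambda)$, and so $\beta m<1/2$. For $|T|\le m$, a union bound over the members of $T$ gives
$$F_D(T,y)\ge(1-\beta|T|)\Pr[G,\,Y=y]\ge e^{-2\beta|T|}\Pr[G,\,Y=y].$$
As $2\beta\le\lambda$, every term of every minimum in (2) is at least $\Pr[G,\,Y=y]$. □

### 3.3 Long Lists

The union bound says nothing once $|T|\ge1/\beta$. Salting replaces it by an exponential bound that holds at every length.

**LEMMA 4.** *In salted mode, if $G$ is safe at $D$, then $v_D(y)\ge(1-\eta)\Pr[G,\,Y=y]$ for every output $y$ of $A$. The probability on the right refers to the plain experiment.*

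PROOF. We may assume $\Pr[G,\,Y=y]>0$. Fix $T$ of size $\ell$, and put $L=\ln(|X|/\eta)\le\Lambda$. By definition,
$$F_D(T,y)=\sum_{j=0}^n\frac{\Pr[J=j]}{\binom N{n-j}}\sum_{\substack{U\cap T=\emptyset\\|U|=n-j}}\ \mathbb E_{z\in X^j}\,A(y\mid D_U+z).\tag{4}$$

Let $j\le\min\{\ell,n\}$. For each $j$-element set $V\subseteq T$, the random rows $z$ form the table $D_V$ with probability at least $|X|^{-j}$. Averaging the resulting lower bounds over $V$ gives
$$\mathbb E_z\,A(y\mid D_U+z)\ge\frac{|X|^{-j}}{\binom\ell j}\sum_{V\subseteq T,\ |V|=j}A(y\mid D_{U\cup V}).$$
Vandermonde's identity and $N\ge2n$ give
$$\binom N{n-j}\binom\ell j\le\binom{N+\ell}n\le\binom Nn\Big(1+\frac\ell{N-n}\Big)^n\le\binom Nn e^{2n\ell/N}.$$
Also $\Pr[J=j]\ge(1-\eta)\eta^j$ for all $j\le n$. Every $n$-element set has exactly one decomposition as $U\cup V$ with $U\cap T=\emptyset$ and $V\subseteq T$. Substituting in (4), we obtain a comparison with the plain experiment:
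$$F_D(T,y)\ge(1-\eta)\,e^{-2n\ell/N}\ \mathbb E\big[e^{-L|S\cap T|}\,\mathbf 1\{Y=y\}\big].\tag{5}$$

Safety gives $\mathbb E[\,|S\cap T|\mid G,\,Y=y]\le\beta\ell$. The same bound for the list $[N]$ gives $n/N\le\beta$. Restrict the expectation in (5) to $G$ and apply Jensen's inequality:
$$F_D(T,y)\ge(1-\eta)\,e^{-\beta(2+L)\ell}\,\Pr[G,\,Y=y].$$
Finally, $\beta(2+L)\le3\beta\Lambda=\lambda$. Multiply by $e^{\lambda\ell}$ and minimize over $T$. □

### 3.4 Algorithmic Recap

The distribution $M_D$ is produced by the following procedure. Only the returned value is published. The samples and the number of passes stay secret.

**Audit**$(A,D)$: repeat with fresh randomness until a value is returned.

1. With probability $\eta/(1+\eta)$, return $\bot$.
2. Run the experiment of the chosen mode to obtain $y$, and independently draw its limit $t$.
3. Return $y$ with probability
$$\min_{|T|\le t}\ e^{\lambda|T|}\,\frac{F_D(T,y)}{F_D(\emptyset,y)} .$$

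A single pass returns each value $y$, including $\bot$, with probability $v_D(y)/(1+\eta)$. The procedure therefore halts almost surely, with distribution $M_D$.

**THEOREM 3.** *For every algorithm $A$, **Audit** is $(\epsilon,\delta)$-private. For every database $D$ and every event $G$ of positive probability that is safe at $D$:*

*(a) the total variation distance between $M_D$ and $a_D$ is at most $1-\Pr[G]+2\eta$;*

*(b) for every set $E$ of outputs of $A$,*
$$M_D(E\cup\{\bot\})\le\frac{a_D(E)+2\eta}{\Pr[G]} .$$

PROOF. Privacy is Lemma 2. In either mode, Lemmas 3 and 4 give $v_D(y)\ge(1-\eta)\Pr[G,\,Y=y]$.

Since $W_D\le1+\eta$, both $M_D(y)$ and $a_D(y)$ are at least $(1-2\eta)\Pr[G,\,Y=y]$. Summing over $y$ proves (a).

For (b), note that $W_D\ge(1-\eta)\Pr[G]+\eta\ge\Pr[G]$. Moreover $v_D(\bot)=\eta$, and $v_D(E)\le\sum_{y\in E}F_D(\emptyset,y)\le a_D(E)+\eta$. □

Part (b) is useful even when the safe event is unlikely. It remains to find safe events.

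### 3.5 Starting from Approximate Privacy

For a fixed database and an index $i$, let $a_i^{\rm in}$ and $a_i^{\rm out}$ be the distributions of $Y$ given $i\in S$ and given $i\notin S$. Take a uniform $n$-set that avoids $i$, and replace a random element by $i$. The result is a uniform $n$-set that contains $i$. Thus, if $A$ is $(\epsilon_0,\delta_0)$-private,
$$a_i^{\rm in}(E)\le e^{\epsilon_0}a_i^{\rm out}(E)+\delta_0\qquad\text{for all }E.\tag{6}$$

**THEOREM 4.** *Let $A$ be $(\epsilon_0,\delta_0)$-private on $n$ rows, and let*
$$N\ge96\,e^{\epsilon_0}\,n\ln(3K/\eta)/\epsilon .$$
*Then **Audit** is $(\epsilon,\delta)$-private, and for every $D\in X^N$ its output is within total variation distance $4n\delta_0+2\eta$ of $a_D$.*

PROOF. Let $B_i=\{y:a_i^{\rm in}(y)>2e^{\epsilon_0}a_i^{\rm out}(y)\}$. By (6), $a_i^{\rm in}(B_i)\le a_i^{\rm in}(B_i)/2+\delta_0$, so $a_i^{\rm in}(B_i)\le2\delta_0$.

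Let $H$ be the event that $Y\notin B_i$ for all $i\in S$. Then
$$1-\Pr[H]\le\sum_{i=1}^N\frac nN\,a_i^{\rm in}(B_i)\le2n\delta_0 .$$
If $y\in B_i$, then $\Pr[i\in S,\,H,\,Y=y]=0$. Otherwise we use $a_D\ge(1-n/N)a_i^{\rm out}\ge a_i^{\rm out}/2$ to get
$$\Pr[i\in S,\,H,\,Y=y]\le\frac nN\,a_i^{\rm in}(y)\le\frac{4e^{\epsilon_0}n}{N}\,a_D(y)\le\frac\beta2\,a_D(y).$$
Lemma 1 with $\xi=1/2$ supplies a safe event of probability at least $1-4n\delta_0$. If this is not positive, the claim is trivial. Otherwise apply Theorem 3(a). □

### 3.6 Starting from Doubt

Constant doubt in a pool of size $2n$ becomes a small posterior in a much larger database. The reason is that the unused half of the pool could have been anyone outside the sample.

**THEOREM 5.** *Suppose that $A$ solves a task from $n$ rows with failure $\alpha\in(0,1)$, and has doubt at least $\sigma>0$ under every $P\in\mathcal P$. Take $\eta=\alpha$ and*
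$$N\ge\frac{192\,n\ln(3K/\alpha)}{\sigma^2\epsilon}.$$
*Then **Audit** is $(\epsilon,\delta)$-private and solves the task from $N$ rows with failure $13\alpha/\sigma$.*

PROOF. Fix $P\in\mathcal P$. For a pool $Q\in X^{2n}$ and an output $y$, let $d(Q,y)$ be the smallest posterior probability, over positions in the pool, that the position was unused. These posteriors average to $1/2$, so $d\le1/2$. The best attacker names a minimizing position, so $\mathbb E[d]\ge\sigma$. Consequently
$$p:=\Pr[d\ge\sigma/2]\ge\sigma,$$
where the probability is over the pool, its random half and the output.

Now fix $D\in X^N$ and run the plain experiment. Extend $S$ to a set $R$ of size $2n$ by adding $n$ uniformly chosen indices outside $S$. Given $R$, the set $S$ is a uniform half of $R$, exactly as in Definition 2. Let $H$ be the event $d(D_R,Y)\ge\sigma/2$.

For each pair $(R,y)$ in $H$ and each $i\in R$, we have $\Pr[i\notin S\mid R,\,Y=y]\ge\sigma/2$. Summing over $R$ gives the first inequality in
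$$\Pr[i\in S,\,H,\,Y=y]\le\frac2\sigma\Pr[i\in R\setminus S,\ Y=y]\le\frac2\sigma\cdot\frac n{N-n}\,a_D(y).$$
The second holds because, given $S$ and $Y$, the set $R\setminus S$ is uniform outside $S$. The last coefficient is at most $4n/(\sigma N)\le\beta\sigma/4$. Write $p_D=\Pr[H]$. By Lemma 1 with $\xi=\sigma/4$, there is an event safe at $D$ with probability at least $p_D-\sigma/4$.

Next draw $D\sim P^N$. The quantity $p_D$ is the average, over all $2n$-element subsets of rows, of a symmetric function with values in $[0,1]$ and mean $p$. The moment generating function of such an average is at most that of the mean of $\lfloor N/(2n)\rfloor$ independent copies of the function [21, Section 5]. The Chernoff bound therefore gives
$$\Pr_D[p_D<p/2]\le\exp\big(-\lfloor N/(2n)\rfloor\,p/8\big)\le e^{-\Lambda}\le\alpha .$$
For all other $D$, the safe event has probability at least $\sigma/4$.

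Let $E$ be the set of outputs that are unacceptable for $P$. A random subsample of $D$ consists of independent rows from $P$, so $\mathbb E_D[a_D(E)]\le\alpha$. By Theorem 3(b), the probability that **Audit** fails is at most
$$\alpha+\frac4\sigma(\alpha+2\alpha)\le\frac{13\alpha}\sigma .\qquad\square$$

**Remark:** The reverse implication is standard. Let $A$ be $(\epsilon_0,\delta_0)$-private. Within a pool, apply (6) to the set of outputs on which the attacker names $i$, and sum over $i$. This gives $\Pr[\text{right}]\le e^{\epsilon_0}\Pr[\text{wrong}]+n\delta_0$. Hence $A$ has doubt at least $(1-n\delta_0)/(1+e^{\epsilon_0})$ under every distribution. In particular, Theorem 5 applies to sufficiently reliable algorithms even when $\delta_0=0.99/n$.

## 4. APPLICATIONS

### 4.1 Consistent Tables with Relative Error

Apart from $\bot$, **Audit** returns only values that $A$ can return. It therefore preserves hard constraints on the output, including consistency and integrality.

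We use the following theorem of Ghazi et al. [18]. Let $\mathcal F$ be a family of counting queries on a finite universe $X$, and let $0<\zeta<1/2$. There is a $(1,\delta_0)$-private algorithm that maps a table $x$ of $n$ rows to a non-negative table $w$ such that, with probability $0.99$, every $f\in\mathcal F$ satisfies
$$|f(w)-f(x)|\le\zeta f(x)+\mathrm{poly}\big(\log|\mathcal F|,\log|X|,\log n,\log(1/\delta_0),1/\zeta\big).$$

**COROLLARY 1.** *Let $0<\zeta<1/2$. There is an $(\epsilon,0)$-private algorithm that maps any table $x$ of $N$ individuals on $k$ binary attributes to a non-negative integral table $w$. With probability $0.9$, every cell $f$ of every marginal, of every order, satisfies*
$$|f(w)-f(x)|\le\zeta f(x)+\mathrm{poly}(k,\log N,1/\zeta)/\epsilon .$$

PROOF. There are $3^k$ marginal cells. Put $\eta=0.01$ and $r=96e\ln(300\cdot2^k)/\epsilon=O(k/\epsilon)$. If $N<r$, return the empty table. Otherwise put $n=\lfloor N/r\rfloor$, so that $r\le N/n\le2r$.

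Let $A$ run the algorithm of [18] with $\delta_0=1/(400n)$ and relative error $\zeta/7$. It then multiplies the result by $N/n$, and replaces each entry by an independent Poisson variable with that mean. This algorithm is $(1,\delta_0)$-private, and its outputs are non-negative integral tables.

The plain experiment has three sources of error. Except with probability $0.01$, each changes every marginal cell by at most a factor $1\pm\zeta/7$ and an additive term. The additive terms are:

- $O(rk/\zeta)$ for sampling and rescaling, by the Chernoff bound without replacement and a union bound over cells;
- $r\cdot\mathrm{poly}(k,\log N,1/\zeta)$ for the algorithm of [18];
- $O(k/\zeta)$ for rounding, since each marginal cell of the output is itself Poisson.

Together these give the stated error with probability $0.97$. Apply Theorem 4 with $\delta=0$, and replace $\bot$ by the empty table. This loses at most $0.03$ in probability. □

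### 4.2 Many Analyses of One Sample

Subsampling and basic composition solve $r$ tasks under pure privacy from a number of rows linear in $r$. On a finite universe, roughly $\sqrt r\log|X|$ can take the place of $r$.

**COROLLARY 2.** *Let $X$ be finite and $0<\eta\le1/2$. Suppose that each of $r$ tasks over the same family $\mathcal P$ has a $(1,0)$-private solution on $n$ rows with failure $\alpha$. Then one $(\epsilon,0)$-private algorithm solves them all, with failure $r\alpha+6\eta$, from*
$$O\Big(n\sqrt{r\log(rn/\eta)}\ \log(|X|/\eta)\,/\,\epsilon\Big)$$
*rows.*

PROOF. From $n_1$ rows, give each algorithm an independently chosen subset of size $n$. All succeed with probability at least $1-r\alpha$. By amplification through sampling [1], each is $(\epsilon_1,0)$-private with $\epsilon_1=\ln(1+(e-1)n/n_1)\le2n/n_1$.

By advanced composition [12], for any $\delta_0>0$ their joint output is $(\epsilon_0,\delta_0)$-private, where
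$$\epsilon_0=\epsilon_1\sqrt{2r\ln(1/\delta_0)}+r\epsilon_1(e^{\epsilon_1}-1).$$
Take $\delta_0=\eta/n_1$ and $n_1=\lceil Cn\sqrt{r\ln(rn/\eta)}\rceil$. For a large enough constant $C$, we have $\epsilon_0\le1$. Apply Theorem 4 to this algorithm on $n_1$ rows. □

## 5. LIMITS OF ANY APPROACH

We now show that the overhead cannot be reduced in general, and that the attacker's knowledge of the pool cannot be dropped. The first two proofs use standard packing arguments [3, 20].

### 5.1 The Cost of Starting from Doubt

**THEOREM 6.** *For every $n\ge6$ and every finite $X$, there is a task that can be solved from $n$ rows with failure $1/200$ and doubt at least $1/4$, while every $(\epsilon,\delta)$-private solution with failure $1/3$ needs*
$$N\ge\frac n{36\,\epsilon}\,\ln\frac{\min\{|X|-1,\ \epsilon/\delta\}}4 .$$

PROOF. Distinguish an element $0\in X$. For $z\ne0$, let $P_z$ put mass $6/n$ on $z$ and the rest on $0$. The task is to output $z$. Let $A$ return a nonzero row if it sees one, and $0$ otherwise. It fails with probability at most $e^{-6}<1/200$.

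With probability at least $1-2e^{-6}$, both halves of the pool contain $z$. The output is then $z$. Given a pool with at least two copies of $z$, this output has probability at least $3/4$. Every posterior probability of membership is thus at most $(1/2)/(3/4)=2/3$. The doubt is at least $(1-2e^{-6})/3\ge1/4$.

Let $M$ be a private solution on $N$ rows, and put $s=\lfloor36N/n\rfloor$. By Markov's inequality, a sample has at most $s$ nonzero rows with probability at least $5/6$. So for each $z$ there is such a database on which $M$ outputs $z$ with probability at least $1/2$.

Choose $z$ to have probability at most $1/(|X|-1)$ on the all-zero database. Applying Definition 1 at most $s$ times gives
$$\frac12\le e^{\epsilon s}\Big(\frac1{|X|-1}+\frac\delta\epsilon\Big),$$
which implies the bound. □

When $\delta\le\epsilon^2$, we have $\epsilon/\delta\ge\delta^{-1/2}$. The bound is then $\Omega(n\log K/\epsilon)$ for all $K$ above a constant, matching Theorem 1.

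### 5.2 The Cost of Removing δ

One might hope that a very small $\delta_0$ could be removed more cheaply. In general it cannot.

**THEOREM 7.** *Let $n\ge64$ be a multiple of $4$, and let $X=\mathbb F^2$ for a finite field with $|\mathbb F|\ge200n^2$. There is a task with a $(1,e^{-n/8})$-private solution on $n$ rows with failure $1/200$, while every $(\epsilon,0)$-private solution with failure $1/3$ needs*
$$N\ge\big(\tfrac n8\ln|X|-1\big)/\epsilon .$$

PROOF. Rows are uniform points on the graph of a polynomial of degree less than $n/4$. The task is to output the polynomial.

For the upper bound we use a noisy stability test in the manner of [10]. Let $u(D)$ be the largest number of distinct rows of $D$ that lie on one such graph. It changes by at most one between neighbors. Return a maximizing polynomial if $u(D)\ge3n/4$ and $u(D)+\mathrm{Lap}(1)\ge7n/8$, and return $\bot$ otherwise. The rows are distinct except with probability $1/400$. In that case the test passes except with probability $e^{-n/8}/2<1/400$.

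Suppose that two equal or neighboring databases both have $u\ge3n/4$. Their maximizers share at least $n/2-1\ge n/4$ points, and so coincide. Privacy then follows from the Laplace mechanism. For any other pair of neighbors, both values of $u$ are at most $3n/4$, and both outputs are $\bot$ except with probability $e^{-n/8}/2$.

For the lower bound, there are $|X|^{n/8}$ polynomials, and each is output with probability at least $2/3$ on some database. Under pure privacy, each is then output with probability at least $\frac23e^{-\epsilon N}$ on one fixed database. These probabilities sum to at most one. □

### 5.3 An Attacker without the Pool

Membership attacks are often studied with an attacker who sees only $P$, the output and one target row. Defeating that attacker is not enough.

Let $X=\mathbb F_2^{3d}$. Rows are uniform on an unknown subspace $V$ of dimension $d$, and the task is to output a nonzero element of $V$. The sum of two rows solves it with failure $2^{-d}$. Given $V$, this sum is independent of either row alone, so the single-target attacker learns nothing.

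**THEOREM 8.** *For large $d$ and $\delta\le1/(2d)$, no $(1,\delta)$-private algorithm solves this task with failure $1/3$ from $N\le d/2$ rows.*

PROOF. Choose $V$ uniformly. The rows $x_1,\dots,x_N$ are linearly independent except with probability $2^{N-d}$. Given the rows, a vector outside their span lies in $V$ with probability at most $2^{-2d}$. So with probability at least $1/2$, the output $y$ of a successful algorithm is a nonzero combination of the rows. For some $i$, the event
$$x_i\in y+\mathrm{span}\{x_j:j\ne i\}$$
therefore has probability at least $1/(2N)$.

Now give the algorithm $0$ in place of row $i$. Given $V$, the row $x_i$ is independent of the output and the other rows, so the event has probability at most $2^{N-1-d}$. Privacy requires $1/(2N)\le e\,2^{-d/2}+\delta$. Since $1/(2N)\ge1/d$, this fails for large $d$. □

**Remark:** Publishing one random row out of $n$ is $(0,1/n)$-private and also solves this task. Thus the threshold $\delta_0<1/n$ in the remark after Theorem 5 is sharp for any reduction whose overhead is independent of the universe.

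## 6. CONCLUSIONS

For statistical tasks, keeping one well-informed attacker in doubt is enough to obtain differential privacy. The cost in samples is a factor of order $\log(1/\delta)/\epsilon$, or $\log|X|/\epsilon$ for pure privacy. Up to this factor, every lower bound for private statistics is witnessed by a membership attack. An algorithm that merely leaves doubt need not be private itself, and the guarantee belongs to its audited version.

The main question left open is computational. **Audit** needs exact posterior probabilities and a minimum over many lists, and we give no efficient way to compute either. It would be useful to identify analyses of tables for which this step is tractable. We have also treated only a single release. An interactive version would have to protect the time at which the curator first suppresses an answer.

## 7. REFERENCES

[1] B. Balle, G. Barthe, and M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. In *NeurIPS*, 2018.

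[2] B. Barak, K. Chaudhuri, C. Dwork, S. Kale, F. McSherry, and K. Talwar. Privacy, accuracy, and consistency too: A holistic solution to contingency table release. In *PODS*, 2007.

[3] A. Beimel, S. P. Kasiviswanathan, and K. Nissim. Bounds on the sample complexity for private learning and private data release. In *TCC*, 2010.

[4] V. Bindschaedler, R. Shokri, and C. A. Gunter. Plausible deniability for privacy-preserving data synthesis. *PVLDB*, 10(5), 2017.

[5] G. Blanc, W. Pires, and T. Pitassi. Differential privacy from axioms. Preprint, 2025.

[6] C. Borgs, J. Chayes, A. Smith, and I. Zadik. Private algorithms can always be extended. arXiv:1810.12518, 2018.

[7] M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. In *STOC*, 2023.

[8] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014.

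[9] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor. Our data, ourselves: Privacy via distributed noise generation. In *EUROCRYPT*, 2006.

[10] C. Dwork and J. Lei. Differential privacy and robust statistics. In *STOC*, 2009.

[11] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[12] C. Dwork, G. N. Rothblum, and S. Vadhan. Boosting and differential privacy. In *FOCS*, 2010.

[13] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. In *FOCS*, 2015.

[14] A. Evfimievski, J. Gehrke, and R. Srikant. Limiting privacy breaches in privacy preserving data mining. In *PODS*, 2003.

[15] J. Fang, W. Dong, and K. Yi. Shifted inverse: A general mechanism for monotonic functions under user differential privacy. In *CCS*, 2022.

[16] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

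[17] J. Gehrke, M. Hay, E. Lui, and R. Pass. Crowd-blending privacy. In *CRYPTO*, 2012.

[18] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, and S. Sachdeva. PREM: Privately answering statistical queries with relative error. In *COLT*, 2025.

[19] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, and C. Zhang. User-level differential privacy with few examples per user. In *NeurIPS*, 2023.

[20] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[21] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[22] N. Homer et al. Resolving individuals contributing trace amounts of DNA to highly complex mixtures using high-density SNP genotyping microarrays. *PLoS Genetics*, 4(8), 2008.

[23] N. Li, W. Qardaji, and D. Su. On sampling, anonymization, and differential privacy, or, k-anonymization meets differential privacy. In *ASIACCS*, 2012.

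[24] Y. Lin, E. Wang, Y.-A. Ma, and Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. Preprint, 2025.

[25] Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.
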